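# Why Familiar Names Cost Memory and How Much They Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning a language model on facts about invented, name-like entities makes it forget real ones, while the same facts about random identifiers do little harm. Kaplan et al. (2026) take this as evidence against a capacity limit, expecting such a limit to be indifferent to spelling. We ask what a capacity limit actually predicts when pre-training and fine-tuning are both optimal. We show that it predicts the same asymmetry: identifiers cost only their answers, whereas name-like facts cannot all be learned without forgetting at any fixed number of bits per fact. We then determine the model size needed for forgetting rate $\varepsilon$, up to $o(1)$ bits per fact as $\varepsilon\to0$. Optimal forgetting is doubly exponentially small in spare capacity, and each bit of KL divergence between old and new names saves exactly one bit per old fact. For facts that arrive one at a time, our method determines the space complexity of incremental retrieval up to $O(1)$ bits per key. Its redundancy was previously known only up to a constant factor.

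## 1 Introduction

Kaplan et al. (2026) teach a model up to a million synthetic facts that assign a country to a place. With places such as *Bergadena*, assembled from pieces of real names, accuracy on real places falls by as much as 39 points. With UUID-style identifiers it falls by at most 4. They favor representational interference over limited capacity as the explanation, because the two datasets seem to demand the same storage.

The storage demands are in fact different. A model can store an answer without storing the name it belongs to, provided it may respond arbitrarily to other names. Fine-tuning does not have this freedom, since some of those other names carry old facts that are missing from its data. An update can safely affect everything that looks like a UUID. An update for *Bergadena* must single out *Bergadena*, and doing so takes memory.

**How much memory does it take to add facts without forgetting, and how does the amount depend on the names?** We answer this for arbitrary learning algorithms, with three contributions.

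1. We prove that limited memory alone produces a gap between UUIDs and name-like keys, graded by overlap and growing with the number of facts (§3).
2. We identify the overlap measure that governs this cost, and the optimal model size down to its additive constant (§4).
3. We determine the cost of adding facts one at a time, sharpening the upper and lower bounds of Kuszmaul et al. (2025) (§5).

All proofs are in the appendices.

## 2 Fine-Tuning When Memory Is the Only Constraint

**Data.** There are $N$ old facts $(X_i,A_i)$ and $M=\lceil\mu N\rceil$ new facts $(Z_j,B_j)$. Old names have law $P$ and new names have law $Q$. Both are atomless laws on $[0,1]$, so names never repeat. Answers are uniform on $\mathbb Z_V$, and all these variables are independent. UUID keys correspond to mutually singular laws, $P\perp Q$, and perfect imitations to $P=Q$.

We fix $\mu>0$ and $V\ge2$, and write
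$$v=\ln V,\qquad w=1-1/V,\qquad L=\ln(1/\varepsilon).$$

**Learners.** A learner has a free random seed $\omega$ and may depend on $P$ and $Q$.

- Pre-training maps $\omega$ and the old facts to a state $\theta_0\in\{1,\dots,K_0\}$.
- Fine-tuning maps $\omega$, $\theta_0$ and the new facts to a state $\theta_1\in\{1,\dots,K_1\}$.
- Each pair $(\omega,\theta_i)$ determines a function $F_i$ from names to answers.

The *size* of $\theta_i$ is $\ln K_i$ nats. The maps need only be measurable, and computation and scratch space are unlimited. Our lower bounds therefore cover SFT, LoRA and self-distillation in any finite-precision architecture. They also cover replay of a fixed subset of old facts: put that subset in $\omega$ and let $N$ count the rest.

A learner is *frozen* if $\theta_1$ consists of $\theta_0$ and an adapter with $K_a$ possible values.

**Evaluation.** Let $(X,A)$ be a uniformly chosen old fact and $(Z,B)$ a uniformly chosen new fact. A sequence of learners *achieves* $(b,c,\varepsilon,\eta)$ if, as $N\to\infty$,
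$$\ln K_0\le N(v+b+o(1)),\qquad \ln K_1\le Nv+M(v+c+o(1)),$$
$$\Pr[F_0(X)\ne A]=o(1),\quad \Pr[F_1(X)\ne A]\le\varepsilon+o(1),\quad \Pr[F_1(Z)\ne B]\le\eta+o(1).$$
For frozen learners, we replace the condition on $K_1$ by $\ln K_a\le M(v+c+o(1))$.

Joint training needs $v$ nats per fact. Thus $b$ is the base model's spare capacity per old fact, and $c$ is the surcharge per new fact. The forgetting rate is $\varepsilon$, and $\eta$ is the fraction of new facts left unlearned. Limits in $\varepsilon$ are taken after $N\to\infty$.

## 3 Capacity Alone Separates Name-Like Keys from UUIDs

We begin with a frozen base that has no spare capacity, where the answer is exact. Let $\mathrm{kl}$ denote the divergence between Bernoulli laws.

**Theorem 1.** *Let $Q=\kappa P+(1-\kappa)Q_\perp$ with $Q_\perp\perp P$, and let $0<\varepsilon\le w$. The least $c$ for which frozen learners achieve $(0,c,\varepsilon,0)$ is*
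$$c=\kappa\,\mathrm{kl}(w\,\|\,\varepsilon).$$
*If $\kappa=0$, frozen learners achieve $(0,0,0,0)$.*

Fix the adapter size and increase $M$. UUID facts cause no forgetting until their answers fill the adapter. For name-like facts, optimal forgetting rises with both $M$ and $\kappa$, and accuracy on old facts reaches chance at the same $M$ where the UUID facts just fit.

For example, take $V=128$, so that an answer takes 7 bits. An adapter with 8.3 bits per fact holds UUID facts harmlessly. If $Q=P$, it must lose about 39% of the old facts in order to learn the new ones. Reducing the loss to 2% takes about 12.5 bits per fact.

**A test that does distinguish the explanations.** An adapter large enough for $10^6$ such UUID facts has 700 bits per fact at $M=10^4$. The formula then gives forgetting below $2^{-690}$, whereas Kaplan et al. observe about 10 points at that scale. Within our idealization, this comparison across scales supports their conclusion that memory does not force the forgetting they see there.

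> **Insight 1: Capacity Is Sensitive to Surface Form.** The gap between UUIDs and name-like keys appears even in an optimal learner whose only limitation is memory.

## 4 Recognizing Old Names Makes Forgetting Cheap to Avoid

### 4.1 The Overlap That Every Learner Pays For

A base model with spare capacity can store a filter that accepts all old names and accepts any other name $x$ with probability $\delta(x)$. This motivates the *overlap profile*
$$\Omega(b)=\inf\Big\{\int\delta\,dQ\;:\;0\le\delta\le1,\ \int\ln\frac1\delta\,dP\le b\Big\}.$$
It is the fraction of new names that still look familiar to the best filter with $b$ nats per old name. It equals $e^{-b}$ when $P=Q$, and it vanishes exactly when $P\perp Q$ (Lemma 2). To leading order, no other use of the spare capacity does better.

**Theorem 2.** *Fix $P,Q$ and $b,\eta\ge0$. Let $c^*(\varepsilon)$ be the infimum of $c$ such that $(b,c,\varepsilon,\eta)$ is achievable. Then*
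$$\lim_{\varepsilon\to0}\frac{c^*(\varepsilon)}{\ln(1/\varepsilon)}=\big(w\,\Omega(b)-\eta\big)_+ .$$
*Zero forgetting is achievable with finite $c$ if and only if $\eta\ge w\,\Omega(b)$.*

A fraction $w\Omega(b)$ of the new facts both look familiar and contradict the base model's guess. Each of these must either go unlearned or cost about $\ln(1/\varepsilon)$ nats.

### 4.2 Optimal Forgetting Is Doubly Exponential in Spare Capacity

Full fine-tuning works *in place*: one size budget must accommodate the model both before and after the update. Our main result determines this budget.

**Theorem 3.** *Suppose $D=\mathrm{KL}(P\|Q)<\infty$, and put*
$$\Lambda=w\mu\,e^{-D}\ln(1/\varepsilon).$$
*Among learners with forgetting $\varepsilon$ and $\eta=0$, the least asymptotic size per old fact is, as $\varepsilon\to0$,*
$$v+\ln\Lambda-\ln\ln\Lambda+o(1)\qquad\text{in place,}$$
$$(1+\mu)v+\ln\Lambda+1+o(1)\qquad\text{for a frozen base plus its adapter.}$$

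Equivalently, the best in-place learner of size $N(v+b)$ has forgetting
$$\varepsilon=\exp\Big(-(1+o(1))\,\frac{b\,e^{\,b+D}}{w\mu}\Big)\qquad(b\to\infty).$$
In Theorem 1, where all spare capacity arrives after pre-training, forgetting decays only exponentially.

The names enter this law through $D$ alone. If names are tuples of tokens and $Q=\prod_iQ_i$ draws each position independently, then
$$D=\mathrm{KL}\Big(P\,\Big\|\,\prod_iP_i\Big)+\sum_i\mathrm{KL}(P_i\|Q_i).$$
An idealized version of the token-mix construction of Kaplan et al. has $Q_i=P_i$. For two-token names such as *Berg·adena*, the saving per old fact is then the mutual information between the two halves of a real name. Noise tokens add to the saving through the second term.

> **Insight 2: Unfamiliarity Substitutes for Capacity.** One nat of divergence between old and new names is worth one nat of memory per old fact.

### 4.3 Why Stability Requires Recognition

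Fix a base model, and consider the names whose answer comes out the same under almost every random fine-tuning set. Call this its *stable set*. A learner that rarely forgets has nearly all old names in its stable set. The stable set is therefore a filter for the old names, whether or not the learner was designed to contain one. A filter of bounded size has false positives, and overriding a stable answer costs about $L$ nats. This gives the lower bounds (Appendix A).

Matching the in-place bound takes a further idea, because the filter occupies nearly all the memory that the update needs. Our learner consults the filter on the new names and then discards all but $O(\ln b)$ of its $b$ nats per old fact. What remains still accepts every old name and gives the same verdict on every new one (Appendix B).

## 5 The Cost of Adding Facts One at a Time

When facts arrive singly and no errors are allowed, our problem becomes *incremental retrieval*. A randomized data structure receives up to $n$ distinct keys with $k$-bit values, and must always return the value of an inserted key. Its space is its expected size in bits, maximized over times and input sequences. Kuszmaul et al. (2025) bound the optimal space above and below by
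$$nk+\Theta(n)+\Theta\Big(n\log\frac{\log n}{k}\Big).$$
Following the stable set through time lets us replace the constant factor by an additive $O(n)$.

**Theorem 4.** *For a key universe of size between $n^3$ and $\mathrm{poly}(n)$, and $1\le k\le\log_2n$, the optimal space for incremental retrieval is*
$$nk+n\log_2\frac{\log_2 n}{k+\log_2\log_2 n}\pm O(n)\quad\text{bits.}$$
*The lower bound uses only insertions and allows free randomness. The upper bound also supports value updates.*

For constant $k$, this is $n\log_2\log_2n-n\log_2\log_2\log_2n\pm O(n)$. The earlier bounds determine neither the leading constant nor the second term. Unlike Kuszmaul et al., we make no claim about running time.

## 6 Related Work

**Factual capacity and forgetting.** Allen-Zhu and Li (2024) measure factual capacity in bits, and Nichani et al. (2025) and Barnfield et al. (2026) analyze it for associative memories. Marek et al. (2026) study experimentally how capacity affects forgetting. Chen et al. (2022) and Cheng (2026) give memory bounds for continual learning of general tasks. We isolate the cost caused by the distribution of names.

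**Hallucination as compression.** Guo and Li (2026) prove a rate–distortion theorem for static membership testing, extending the filter bound of Carter et al. (1978). The binary divergence in Theorem 1 is their two-sided filter rate, and our step there is to show that an adapter must pay it. Wang et al. (2026) treat static compression of answers. These are single-stage results, whereas Theorems 2 and 3 concern how two stages share memory.

**Filters and retrieval.** Name-dependent false-positive rates appear in Bruck et al. (2006), Vaidya et al. (2021) and Bercea et al. (2022), and the KL saving for a static filter appears in Vaidya et al. Using one filter to correct another goes back at least to Chazelle et al. (2004). Doubly logarithmic space for retrieval under insertions is due to Mortensen et al. (2005) and Demaine et al. (2006). That order of growth is thus known for worst-case keys. Theorem 3 adds the sharp law, including its dependence on the names and its additive constant. The construction in Theorem 4 uses the shrinking fingerprints and collision list of Kuszmaul et al. (2025), with a different schedule.

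## 7 Conclusion

A fact costs more to add when its name could have belonged to an old one. We determined this cost and showed that the best use of spare capacity before fine-tuning is to recognize old names. The results describe optimal learners on independent random facts, and do not show that gradient descent approaches these limits. The exact in-place tradeoff at a fixed $\varepsilon$ remains open.

## Appendix A: Lower Bounds

**Notation.** Put $\Theta_0=(\omega,\theta_0)$ and $\Theta_1=(\omega,\theta_0,\theta_1)$. A primed variable is a copy independent of everything else. We use the Donsker–Varadhan inequality in the following form: if $\ln G$ is bounded and $\mathbb E\,G(X',\Theta)\le1$, then
$$I(X;\Theta)\ge\mathbb E\ln G(X,\Theta).\tag{1}$$

### A.1 Two preliminary lemmas

**Lemma 1 (Information about names).** *Learners achieving $(b,c,\varepsilon,\eta)$ satisfy $I(X;\Theta_0)\le b+o(1)$ and $I(Z;\Theta_1)\le M^{-1}\ln K_1$. Frozen learners with $\eta=0$ satisfy $I(Z;\Theta_1)\le c+o(1)$.*

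*Proof.* The old facts are i.i.d. and independent of $\omega$. Mutual information is superadditive over independent variables, so
$$N^{-1}\ln K_0\ge I(X,A;\Theta_0)=I(X;\Theta_0)+I(A;\Theta_0\mid X).$$
By Fano's inequality, the last term is $v-o(1)$.

The new facts are i.i.d. and independent of $\Theta_0$, so likewise
$$M^{-1}H(\theta_1\mid\Theta_0)\ge I(Z;\Theta_1)+I(B;\Theta_1\mid Z).$$
The entropy is at most $\ln K_1$, or $\ln K_a$ for frozen learners. If $\eta=0$, the last term is $v-o(1)$. ∎

**Lemma 2 (The overlap profile).** *$\Omega$ is continuous on $[0,\infty)$. It is zero if $P\perp Q$ and everywhere positive otherwise. If $D<\infty$, then $\Omega(b)\ge e^{-b-D}$, and $e^{b+D}\Omega(b)\to1$ as $b\to\infty$.*

*Proof.* Taking convex combinations of functions $\delta$ shows that $\Omega$ is convex. It is therefore continuous on $(0,\infty)$.

For continuity at zero, let $Q_{ac}$ be the part of $Q$ absolutely continuous with respect to $P$. An indicator function gives $\Omega(b)\le\Omega(0)\le Q_{ac}([0,1])$. Conversely, if $\int\ln(1/\delta_n)\,dP\to0$, then $\delta_n\to1$ in $P$-measure, so $\liminf\int\delta_n\,dQ\ge Q_{ac}([0,1])$. The same indicator settles the singular case.

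If $P\not\perp Q$, there are $u>0$ and a set $E$ with $P(E)>0$ on which $Q\ge uP$. Jensen's inequality on $E$ gives $\Omega(b)\ge uP(E)e^{-b/P(E)}>0$.

Now suppose $D<\infty$ and let $g=dP/dQ$. Jensen's inequality gives $\int\delta\,dQ\ge\int(\delta/g)\,dP\ge e^{-b-D}$ for every admissible $\delta$. For the reverse bound, let $D_T=\int\ln\min(g,T)\,dP$. For large $b$, the function $\delta=e^{-b-D_T}\min(g,T)$ is admissible, so $\Omega(b)\le e^{-b-D_T}$. Finally, $D_T\to D$ as $T\to\infty$. ∎

### A.2 The stable set

**Proposition 1.** *Let $\varepsilon>0$ be below a suitable absolute constant, and put $L'=L-\ln(2L^2)$. Learners achieving $(b,c,\varepsilon,\eta)$ satisfy*
$$\liminf_{N\to\infty} I(Z;\Theta_1)\ge\big(\Omega(b+1/L)-L^{-2}\big)(wL'-\ln2)-\eta L'.$$

*Proof.* Put $\alpha=L^{-2}$ and $\gamma=2\varepsilon/\alpha=e^{-L'}<1/2$. Define
$$\phi(a\mid x)=\Pr[F_1(x)=a\mid\Theta_0],\qquad C=\{x:\max_a\phi(a\mid x)\ge1-\gamma\}.$$
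For $x\in C$, let $f(x)$ be the unique maximizer. Both $C$ and $f$ are determined by $\Theta_0$. Let $q=\mathbb E\,Q(C)$.

**Old names are stable.** The new facts are independent of $(X,A,\Theta_0)$. Hence, for large $N$,
$$\mathbb E[1-\phi(A\mid X)]=\Pr[F_1(X)\ne A]\le2\varepsilon.$$
Markov's inequality gives $\Pr[X\notin C]\le\alpha$.

**Many new names are stable too.** Let $\delta(x)=\max\{\alpha,\Pr[x\in C]\}$, and consider
$$G(x)=\alpha+(1-\alpha)\,\mathbf 1\{x\in C\}/\delta(x).$$
Then $\mathbb E\,G(X')\le1$. On $C$ we have $\ln G\ge\ln(1/\delta)+\ln(1-\alpha)$. Off $C$ we have $\ln G=\ln\alpha\ge\ln(1/\delta)+2\ln\alpha$. By (1) and Lemma 1, for small $\varepsilon$ and large $N$,
$$\int\ln\frac1\delta\,dP\le b+o(1)-\ln(1-\alpha)+2\alpha\ln\frac1\alpha\le b+\frac1L.$$
Therefore $q\ge\int\delta\,dQ-\alpha\ge\Omega(b+1/L)-L^{-2}$.

**Overriding a stable answer is expensive.** Now take
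$$G(x)=\begin{cases}1,&x\notin C,\\ 1/2,&x\in C,\ F_1(x)=f(x),\\ 1/(2\gamma),&x\in C,\ F_1(x)\ne f(x).\end{cases}$$
The definition of $C$ gives $\mathbb E\,G(Z')\le1$. Since $(Z,B)$ is independent of $\Theta_0$, we have $\Pr[Z\in C,\ B\ne f(Z)]=wq$. Also $F_1(Z)=B$ except with probability $\eta+o(1)$. So (1) yields
$$I(Z;\Theta_1)\ge(wq-\eta-o(1))L'-q\ln2.$$
Since $wL'>\ln 2$, we may substitute the lower bound on $q$. ∎

### A.3 Lower bounds in Theorems 1–3

**Theorem 1.** Lemma 1 gives $c\ge0$, so assume $\kappa>0$. The new facts are independent of $(X,\Theta_0)$ and $b=0$, so $I(X;\Theta_1)=I(X;\Theta_0)\to0$. By Pinsker's inequality,
$$\varepsilon':=\Pr[F_1(X')\ne F_0(X')]=\Pr[F_1(X)\ne F_0(X)]+o(1)\le\varepsilon+o(1).$$
Choose $E$ with $P(E)=1$ and $Q_\perp(E)=0$. Sort names into three classes: outside $E$, inside $E$ with $F_1=F_0$, and inside $E$ with $F_1\ne F_0$.

Both $Z$ and $Z'$ fall in the first class with probability $1-\kappa$. They fall in the third with probabilities $\kappa w+o(1)$ and $\kappa\varepsilon'$, respectively. Data processing gives
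$$c+o(1)\ge I(Z;\Theta_1)\ge\kappa\,\mathrm{kl}(w+o(1)\,\|\,\varepsilon').$$
The bound follows because $\mathrm{kl}$ is lower semicontinuous and $\mathrm{kl}(w\|\cdot)$ decreases on $[0,w]$.

**Theorem 2.** Lemma 1 gives $c+v+v/\mu\ge\liminf I(Z;\Theta_1)\ge0$. Apply Proposition 1, divide by $L$, and use the continuity of $\Omega$. If $\eta<w\Omega(b)$, then $c^*(\varepsilon)\to\infty$, so no finite $c$ permits zero forgetting.

**Theorem 3.** Proposition 1 and Lemma 2 give, uniformly in $b\ge0$ as $\varepsilon\to0$,
$$\mu\liminf I(Z;\Theta_1)\ge(1-o(1))\Lambda e^{-b}-o(1).$$
For an in-place learner of size $N(v+b+o(1))$, the left side is at most $v+b$. Hence $(v+b+o(1))e^b\ge(1-o(1))\Lambda$, which forces $b\ge\ln\Lambda-\ln\ln\Lambda-o(1)$.

For a frozen learner, the left side is at most $\mu c$, and the total size per old fact is $(1+\mu)v+b+\mu c$. (Pass to a subsequence on which the base and adapter sizes per fact both converge.) The claim follows from $b+ye^{-b}\ge\ln y+1$, valid for all $y>0$. ∎

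## Appendix B: Matching Constructions

### B.1 Tables and filters

We use standard random coding. Given laws $\pi_x$ on a finite alphabet, the seed supplies an infinite list of independent random functions. The value of each function at $x$ has law $\pi_x$, independently across the $N+M$ names. A *table* for prescribed values $(s_x)_{x\in S}$ is the index of the first function that takes those values. Every table has its own list. We use two properties.

- The selected function's values at names outside $S$ remain independent, with laws $\pi_x$.
- The index is geometric with mean $\prod_{x\in S}\pi_x(s_x)^{-1}$. By Markov's inequality, its logarithm is at most $\sum_{x\in S}\ln(1/\pi_x(s_x))+\sqrt N$ with probability $1-o(1)$. The same argument bounds the total log-index of several conditionally independent tables, with a single $\sqrt N$ term.

To realize this independence measurably, partition $[0,1]$ into finitely many cells of $(P+Q)$-measure at most $N^{-3}$. Generate each function from one uniform variable per cell. With probability $1-o(1)$ all names lie in different cells, so we may analyze the process as if each name had its own variables. A state that exceeds its size budget is replaced by a default state. This will happen with probability $o(1)$, and so changes error rates by $o(1)$.

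The base answer function $F_0$ is a table for the old facts with uniform $\pi_x$. Its size is $Nv+o(N)$.

A *filter of rate $\delta$* is a table with $\pi_x=\mathrm{Bernoulli}(\delta(x))$ and value 1 prescribed at the old names. By the law of large numbers, its size is $N\int\ln(1/\delta)\,dP+o(N)$. It accepts new names independently with probability $\int\delta\,dQ$.

### B.2 A frozen learner

**Proposition 2.** *Suppose $\int\ln(1/\delta)\,dP\le b$, $q=\int\delta\,dQ$ and $0<\varepsilon\le w$. Frozen learners achieve each of*
$$(b,\ q\,\mathrm{kl}(w\|\varepsilon),\ \varepsilon,\ 0),\qquad (b,\ (wq-\eta)_+L,\ \varepsilon,\ \eta),\qquad (b,\ 0,\ 0,\ wq).$$

*Proof.* The base stores $F_0$ and a filter of rate $\delta$. The adapter is a table $R$ with prescribed values $R(Z_j)=B_j-F_0(Z_j)$, and we set $F_1=F_0+R$ in $\mathbb Z_V$.

At rejected names, the symbol law of $R$ is uniform. At accepted names, it gives mass $1-\varepsilon$ to zero and $\varepsilon/(V-1)$ to each other symbol. All old names are accepted, so each old answer changes with probability $\varepsilon$.

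The prescribed values are independent and uniform, even given the filter. A rejected new name costs $v$. An accepted one costs, on average,
$$\frac1V\ln\frac1{1-\varepsilon}+w\ln\frac{V-1}{\varepsilon}=v+\mathrm{kl}(w\|\varepsilon).$$
The law of large numbers gives the first tuple.

There are $(wq+o(1))M$ accepted new names with a nonzero prescribed value. Each costs at most $v+L$, and every other new name costs at most $v$. Omitting $\lfloor\eta M\rfloor$ of them, or all of them if there are fewer, gives the second tuple. Omitting all of them and setting $\varepsilon=0$ gives the third. ∎

For Theorem 1, take $\delta=\mathbf 1_E$ with $E$ as in A.3, so that $q=\kappa$.

In general, a diagonal argument lets us replace $q$ by $\Omega(b)$. A frozen learner with surcharge $c$ is a general learner with surcharge $c+b/\mu$, which completes Theorem 2.

For the frozen case of Theorem 3, take $b=\ln\Lambda$. The second tuple and Lemma 2 give $\mu c=\mu w\Omega(b)L=1+o(1)$.

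### B.3 Reclaiming the filter's memory

**Proposition 3.** *Let $\beta\ge2$ and $0<\varepsilon\le w$. Suppose $\int\ln(1/\delta)\,dP\le\beta$ and $q=\int\delta\,dQ\le e^{-\beta}$. There are learners with forgetting $\varepsilon$ and $\eta=0$ such that, for large $N$,*
$$\frac{\ln K_0}N\le v+\beta+O\Big(\frac{\ln\beta}\beta\Big),\qquad \frac{\ln K_1}N\le\mu wqL+O(\ln\beta).$$
*The implied constants depend only on $V$ and $\mu$.*

*Proof.* Put $m=\lceil\beta\rceil$, $\delta_1=\max(\delta,m^{-2})$ and $\delta_2=\delta/\delta_1$. Use the seed to hash names uniformly into $J=\lceil N/m\rceil$ buckets.

**Pre-training.** Store $F_0$ and one *coarse* filter of rate $\delta_1$. For each bucket, also store a *fine* filter of rate $\delta_2$ for the old names in that bucket. With probability $1-o(1)$, the log-indices of all these filters total at most $N\beta+o(N)$.

For $u>0$ we have $\sum_{i\ge1}i^{-1-u}\le1+1/u$. Hence the number of $J$-tuples of positive integers whose logarithms sum to at most $T$ is at most $e^{(1+u)T}(1+1/u)^J$. Take $u=m^{-2}$. For $T\le N\beta+o(N)$, such a tuple can then be stored in
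$$T+O(N\ln m/m)\tag{2}$$
nats. This gives the bound on $K_0$.

**Pruning.** At fine-tuning, keep a bucket's fine filter only if some new name in that bucket passes the coarse filter. Record these decisions with one bit per bucket, and reset the discarded indices to 1.

The pruned filter accepts a name if it passes the coarse filter and also passes its bucket's fine filter, when that was kept. It accepts every old name. It accepts a new name exactly when that name passed both original filters, which happens independently with probability $q$. We can therefore build $R$ as in Proposition 2 using only the pruned filter. The final state consists of $F_0$, the pruned filter and $R$.

**Final size.** With probability $1-o(1)$, at most $M(q+m^{-2}+o(1))$ new names pass the coarse filter. The fraction of buckets kept is then at most
$$p=2\mu m(e^{-\beta}+m^{-2})=O(1/m).$$
The set of kept buckets is independent of the old names and their buckets. By the law of large numbers, the sum of $\ln(1/\delta_2(X_i))$ over old names in kept buckets is at most $Np\beta+o(N)=O(N)$. By (2), the kept fine filters cost $O(N)$.

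Up to $o(N)$ terms, the coarse filter costs at most $2N\ln m$, the table $F_0$ costs $Nv$, and $R$ costs at most $M(v+wqL)$. Adding these gives the bound on $K_1$. ∎

To finish Theorem 3, fix $\xi>0$ and take $\beta=\ln\Lambda-\ln\ln\Lambda+\xi$. By Lemma 2 we can choose $\delta$ with $q=(1+o(1))e^{-\beta-D}$. We can also ensure $q\le e^{-\beta}$, since the constant function $e^{-\beta}$ is admissible.

The base then has size at most $v+\beta+o(1)$ per old fact. The final state has size at most $(e^{-\xi}+o(1))\ln\Lambda$ per old fact, which is below $\beta$ for small $\varepsilon$. Since $\xi$ is arbitrary, the in-place upper bound follows. ∎

## Appendix C: Proof of Theorem 4

### C.1 Lower bound

Put $v=k\ln2$, $L=\ln n$ and $\gamma=n^{-1/2}$, with $n$ large. Consider a structure with space $S$. We may assume $S\le n^2$. Place all its randomness in $\omega$, and insert $n$ independent uniform facts $(X_t,A_t)$, defining the state arbitrarily on any input the structure cannot process. Let $\theta_t$ be the state after $t$ insertions and $F$ the final answer function.

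Some key repeats with probability at most $1/n$, so $\Pr[F(X_j)\ne A_j]\le\gamma^2$ for each $j$. On the event of a repeat, the state has entropy $O(n\ln n)$ given $\omega$, because it is a function of the inputs. A string of expected length $S$ has entropy at most $S\ln2+O(\ln(S+2))$. Hence, for all $t$,
$$H(\theta_t\mid\omega)\le S\ln2+O(\ln n)=:n(v+s).$$
It suffices to show that $s\ge\ln(L/r)-7$, where $r=v+\ln L$. We may assume $s\le\ln L$.

**Stable sets through time.** Let $\mathcal F_t$ be generated by $\omega$ and the first $t$ facts. Then $\phi_t(a\mid x)=\Pr[F(x)=a\mid\mathcal F_t]$ is a martingale in $t$, and it depends only on $(\omega,\theta_t)$. Define $C_t$ and $f_t$ from $\phi_t$ as in Proposition 1, with threshold $1-\gamma$. Put
$$q_t=\Pr[X'\in C_t],\qquad \delta_t=\max(q_t,2n^{-1/4}).$$

Fix $1\le j\le t$. By Markov's inequality, with probability at least $1-\gamma$ we have $X_j\in C_t$ and $f_t(X_j)=A_j$. Let
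$$E=\{x\in C_{j-1}\cap C_t:\ f_t(x)\ne f_{j-1}(x)\}.$$
Since $(X_j,A_j)$ is independent of $\mathcal F_{j-1}$, we get $\Pr[X_j\in E]\ge q_{j-1}/2-\gamma$.

On the other hand, given $\mathcal F_{j-1}$ and a fixed $x\in C_{j-1}$, the variable $1-\phi_t(f_{j-1}(x)\mid x)$ has mean at most $\gamma$. It exceeds $1/2$ when $x\in E$. Thus $\Pr[X'\in E]\le2\gamma$.

**Charging for recognition and overrides together.** The function
$$G(x)=\frac13\Big(1+\frac{\mathbf 1\{x\in C_t\}}{\delta_t}+\frac{\mathbf 1\{x\in E\}}{2\gamma}\Big)$$
satisfies $\mathbb E\,G(X')\le1$. Since $\delta_t/(2\gamma)\ge n^{1/4}$, it also satisfies
$$\ln(3G(x))\ge\mathbf 1\{x\in C_t\}\ln(1/\delta_t)+\mathbf 1\{x\in E\}\,L/4.$$
Applying (1) with $\Theta=(\mathcal F_{j-1},\theta_t)$ gives
$$I(X_j;\theta_t\mid\mathcal F_{j-1})\ge\ln(1/\delta_t)+\delta_{j-1}L/8-\ln3-o(1).$$
Fano's inequality gives $I(A_j;\theta_t\mid X_j,\mathcal F_{j-1})\ge v-o(1)$. Both error terms are uniform in $j$ and $t$. Summing over $j\le t$ by the chain rule,
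$$n(v+s)\ge t\big(v+\ln(1/\delta_t)-2\big)+ng_t,\qquad g_t:=\frac L{8n}\sum_{i=0}^{t-1}\delta_i.\tag{3}$$

**Overrides crowd out recognition.** For $n(1-1/r)\le t\le n$, we have $(n-t)/t\le2/r$ and $0\le v+s\le r$. Dividing (3) by $t$ gives $\ln(1/\delta_t)\le s+4-g_t$. Therefore
$$g_{t+1}-g_t\ge\lambda e^{g_t},\qquad\lambda:=\frac{Le^{-s-4}}{8n}.$$
The increments of $g_t$ are at most 1, so $e^{-g_t}-e^{-g_{t+1}}\ge\lambda/2$. There are at least $n/r$ such values of $t$, and summing over them gives $1\ge\lambda n/(2r)$. Hence $e^s\ge L/(16e^4r)$, as required. ∎

### C.2 Upper bound

Logarithms are now binary. Put
$$s=\max\Big\{0,\log\frac{\log n}{k+\log\log n}\Big\},\qquad r=k+s,\qquad \ell_t=\big\lceil\log n+s+r(1-t/n)\big\rceil.$$
For large $n$ we have $r\ge(k+\log\log n)/2$, and so $r2^s\ge(\log n)/2$. Store the counter $t$ and a pairwise independent hash function with $\ell_0$ output bits. These take $O(\log n)$ bits.

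**Operations.** Each key is stored with its value in one of two ways: in full in a collision list, or as a *fingerprint*, which is a prefix of its hash.

The $t$-th key goes to the collision list if the first $\ell_t$ bits of its hash agree with those of a stored fingerprint. Otherwise those bits become its fingerprint. Every fingerprint is then cut to its shortest prefix of length at least $\ell_t$ that is not a prefix of another fingerprint. Both steps keep the fingerprints prefix-free.

A query or value update checks the collision list first. If the key is absent, it uses the unique fingerprint that is a prefix of the key's hash. This is always correct for inserted keys.

**Space.** The multiset of length-$\ell_t$ prefixes, together with the values in sorted order, takes at most
$$\log\binom{2^{\ell_t}+t}{t}+tk\le t\log\frac nt+ts+r(n-t)+tk+O(n)=nr+O(n)$$
bits.

A fingerprint extends beyond length $\ell\ge\ell_t$ only if its first $\ell$ bits agree with another key's hash. For each key this has probability at most $n2^{-\ell}$. Summing over keys and over $\ell\ge\log n$, the extensions total at most $2n$ bits in expectation. Storing them with their lengths in unary costs $O(n)$.

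Finally, the expected length of the collision list is at most
$$\sum_{t=1}^nn2^{-\ell_t}\le2^{-s}\sum_{i\ge0}2^{-ri/n}=O\Big(\frac n{r2^s}\Big)=O\Big(\frac n{\log n}\Big),$$
and each entry takes $O(\log n)$ bits. The total expected space is $n(k+s)+O(n)$. Since $k\le\log n$, the maximum with zero in the definition of $s$ changes it by only $O(1)$, which gives the stated bound. ∎
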